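\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dev}{\operatorname{dev}}

\title{The Optimal Balance of Utility and Privacy in\\ Black-Box Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private optimizers for non-convex problems are judged by the gradient norm they can guarantee. Let $\varphi=\sqrt d/(n\varepsilon)$, where $d$ is the dimension, $n$ the sample size and $\varepsilon$ the privacy budget. For smooth Lipschitz losses, efficient methods reach $\varphi^{2/3}$, whereas the known lower bound is $\varphi$. We close this gap, up to logarithmic factors, for all algorithms that evaluate the loss and its derivatives polynomially many times, in every dimension above a polylogarithmic threshold. The algorithm may read the whole dataset and compute without limit; only its output has to be private. The same construction settles the setting in which Jiang et al.\ analyze dynamically private SGD with random projection, namely a smooth objective with bounded gradient variance. There the optimal rate is $\varphi^{1/3}$. A randomly projected method attains it for every projection dimension, and no projection, noise schedule or clipping rule improves the exponent. The hard loss forces an optimizer to output hashes of a fingerprinting word much longer than $d$, and it hides all other stationary points behind a hard fixed-point problem.
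\end{abstract}

\section{Introduction}
Models trained on sensitive records are commonly protected by differential privacy (DP)~\cite{dmns}, usually by clipping and perturbing gradients~\cite{bst,abadi}. The added noise grows with the dimension and with the number of steps, and many refinements try to reduce its effect. To know how much such refinements can achieve, one needs a lower bound that does not depend on how the optimizer is built. Throughout, we write $\varphi=\sqrt d/(n\varepsilon)$.

\medskip\noindent\textbf{Related Works.}
Jiang et al.~\cite{jiang} combine a decaying noise variance, per-sample normalization and random projection in D2P2-SGD. They assume a smooth objective and bounded gradient variance $\sigma^2$. Their non-convex bound (Theorem~3 there) contains a term $2\sigma/\sqrt B+\gamma$ that does not decrease with the number of iterations, where $B$ is the batch size and $\gamma$ a normalization constant. They give no lower bound. Without projection, the rate $\varphi^{1/3}$ under second-moment assumptions follows from analyses of clipped DPSGD~\cite{das,koloskova}. Das et al.~\cite{das} list the absence of a non-convex lower bound as a limitation.

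For Lipschitz losses, noisy gradient descent reaches $\varphi^{1/2}$~\cite{wang}. If each loss is also smooth, variance reduction gives $\varphi^{2/3}$~\cite{arora,tran}, which remains the benchmark in recent work~\cite{xu}. Lowy, Ullman and Wright~\cite{lowy} improve on it when $d<n\varepsilon$, given a bounded set containing a near-minimizer, by evaluating the loss on an exponentially large net. The best lower bound we know of is $\Omega(\varphi)$, proved by Arora et al.~\cite{arora} with a convex loss. They ask whether $\varphi^{2/3}$ can be improved, and argue informally that privatizing each gradient query will not do it. That argument does not cover algorithms that keep their iterates secret. This leaves the following question.

\begin{center}
\textit{How small a gradient can an efficient black-box optimizer guarantee, if only its output must be private?}
\end{center}

\noindent\textbf{Contributions.} We answer this question up to logarithmic factors; see Table~\ref{tab}.
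\begin{enumerate}
\item Our main result, Theorem~\ref{thm:lower}, gives lower bounds of order $\varphi^{1/3}$, $\varphi^{1/2}$ and $\varphi^{2/3}$ for the three settings above, with the correct dependence on the problem constants. In particular, Private SpiderBoost~\cite{arora} is optimal among algorithms making polynomially many queries. No complexity-theoretic assumption is used.
\item Under the assumptions of~\cite{jiang}, we show that a randomly projected method attains $\varphi^{1/3}$ for every projection dimension, with no residual term (Theorems~\ref{thm:privacy} and~\ref{thm:utility}). This part extends known clipping arguments; the new fact is that the rate is optimal.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Gradient norm, omitting constants and logarithms. The last column concerns algorithms making polynomially many queries. The starred entry follows by padding the instance of~\cite{arora} with zero losses.}
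\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
\textbf{Setting}&\textbf{Upper bound}&\textbf{Earlier lower bound}&\textbf{Theorem~\ref{thm:lower}}\\
\midrule
Smooth risk, bounded variance~\cite{jiang}&$\varphi^{1/3}$ (Theorem~\ref{thm:utility})&$\varphi^{1/2}$\,$^*$&$\varphi^{1/3}$\\
Smooth risk, Lipschitz losses&$\varphi^{1/2}$~\cite{wang}&$\varphi$~\cite{arora}&$\varphi^{1/2}$\\
Smooth Lipschitz losses&$\varphi^{2/3}$~\cite{arora,tran}&$\varphi$~\cite{arora}&$\varphi^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Preliminaries}
An \emph{instance} consists of a loss $f:\R^d\times\mathcal S\to\R$, differentiable in its first argument, and a dataset $\mathcal D\in\mathcal S^n$. The goal is to make $\|\nabla F(\mathbf x)\|$ small, where
\[
F(\mathbf x)=\frac1n\sum_{s\in\mathcal D}f(\mathbf x,s).
\]
Norms are Euclidean or operator norms unless marked otherwise. Two datasets are \emph{neighbors} if they differ in one entry. We set $\clip_\tau(v)=v\min\{1,\tau/\|v\|\}$ and assume $0<\varepsilon\le1$ throughout.

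\begin{definition}[Black-box algorithm]
A \emph{$Q$-query algorithm} is given the problem parameters, $\mathcal S$, and all of $\mathcal D$. It makes at most $Q$ adaptive queries $(\mathbf x,s)\in\R^d\times\mathcal S$, each answered with $f(\mathbf x,s)$ and all its existing derivatives in $\mathbf x$. It then outputs $\hat{\mathbf x}\in\R^d$. Randomness and computation are unrestricted.
\end{definition}

\begin{definition}[Differential privacy~\cite{dmns}]
An algorithm is \emph{$(\varepsilon,\delta)$-DP on a class} of instances if, whenever $(f,\mathcal D)$ and $(f,\mathcal D')$ lie in the class and $\mathcal D,\mathcal D'$ are neighbors, the corresponding outputs satisfy $\Pr[\hat{\mathbf x}\in E]\le e^\varepsilon\Pr[\hat{\mathbf x}'\in E]+\delta$ for all measurable $E$.
\end{definition}

The queries and their answers need not be private. We use the standard bound $\Pr[\langle e,v\rangle\ge a]\le \exp(-Da^2/2)$ for $a\geq 0$, a fixed unit vector $v$ and a uniform unit vector $e$ in $\R^D$. We also use Babichenko's randomized version of the fixed-point lower bound of Hirsch, Papadimitriou and Vavasis~\cite{hpv}.

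\begin{lemma}[Babichenko~\cite{babichenko}]\label{lem:brouwer}
There are constants $L_0,\zeta,c_0>0$ with the following property for all large $m$. For every randomized algorithm making at most $2^{c_0m}$ evaluations of a map $B:[-1,1]^m\to[-1,1]^m$, there is a map $B$, $L_0$-Lipschitz in $\ell_\infty$, on which it finds a point $p$ with $\|B(p)-p\|_\infty\le2\zeta$ with probability less than $1/10$.
\end{lemma}
The value $1/10$ is immaterial, since a candidate can be tested with one query and the algorithm repeated.

\section{Algorithm and Main Results}
\subsection{Algorithmic Framework}
Algorithm~\ref{alg} retains the random projection and the noise schedule of D2P2-SGD. It uses the full batch, and it clips rather than normalizes, so that the threshold controls the bias. Only the $p$ noise coordinates in the range of $P_k$ need to be sampled.

\begin{algorithm}[h]
\caption{Private projected gradient descent}\label{alg}
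\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mathbf x_1=0$, iterations $K$, dimension $1\le p\le d$, threshold $\tau$, variances $\sigma_{\epsilon,1}^2,\dots,\sigma_{\epsilon,K}^2$
\FOR{$k=1,\dots,K$}
\STATE $\mathbf g_k=\frac1n\sum_{s\in\mathcal D}\clip_\tau(\nabla f(\mathbf x_k,s))$
\STATE Draw a uniform rank-$p$ orthogonal projector $P_k$ and $\epsilon_k\sim\mathcal N(0,\sigma_{\epsilon,k}^2I_d)$
\STATE $\mathbf x_{k+1}=\mathbf x_k-\frac1LP_k(\mathbf g_k+\epsilon_k)$
\ENDFOR
\STATE \textbf{return} $\hat{\mathbf x}$ chosen uniformly from $\mathbf x_1,\dots,\mathbf x_K$
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
All proofs are in the appendix. The first two assumptions are those of~\cite{jiang}, with a name for the initial gap.

\begin{assumption}\label{as:smooth}
$\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:var}
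$\frac1n\sum_{s\in\mathcal D}\|\nabla f(\mathbf x,s)-\nabla F(\mathbf x)\|^2\le\sigma^2$ for all $\mathbf x$.
\end{assumption}
\begin{assumption}\label{as:lip}
For every $s\in\mathcal S$: (a) $f(\cdot,s)$ is $G$-Lipschitz; (b) $\nabla f(\cdot,s)$ is $L$-Lipschitz.
\end{assumption}

The classes $\mathcal C_1,\mathcal C_2,\mathcal C_3$ consist of the instances satisfying Assumption~\ref{as:smooth} together with, respectively, Assumption~\ref{as:var}, Assumption~\ref{as:lip}(a), and both parts of Assumption~\ref{as:lip}.

\begin{theorem}[Privacy]\label{thm:privacy}
Let $0<\delta\le1/e$. Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP on all instances if
\[
\sum_{k=1}^K\sigma_{\epsilon,k}^{-2}\le\frac{dn^2\varepsilon^2}{24p\tau^2\ln(1/\delta)}
\qquad\text{and}\qquad
\min_k\sigma_{\epsilon,k}^2\ge\frac{48\tau^2\ln^2(1/\delta)}{dn^2\varepsilon^2}.
\]
\end{theorem}

\begin{theorem}[Utility for non-convex functions]\label{thm:utility}
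Let $1\le\ln(1/\delta)\le d/2$, and suppose that
\[
\xi:=\bigl(\sigma^2\sqrt{L\Delta\ln(1/\delta)}\,\varphi\bigr)^{1/3}\le\min\{\sigma/4,\sqrt{L\Delta}\}.
\]
For any $p$, take $\tau=\sigma^2/\xi$, $K=\lceil dL\Delta/(p\xi^2)\rceil$ and $\sigma_{\epsilon,k}^2=24p\tau^2K\ln(1/\delta)/(dn^2\varepsilon^2)$. Then Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP, and on every instance in $\mathcal C_1$ it has $\|\nabla F(\hat{\mathbf x})\|\le15\xi$ with probability at least $2/3$.
\end{theorem}

For the main theorem we define three accuracy levels, each with its range:
\begin{equation}\label{eq:levels}
\begin{aligned}
\xi_1&=\bigl(\sigma^2\sqrt{L\Delta}\,\varphi\bigr)^{1/3},&\qquad \xi_1&\le\min\{\sigma,\sqrt{L\Delta}\};\\
\xi_2&=\bigl(G\sqrt{L\Delta}\,\varphi\bigr)^{1/2},& \xi_2&\le\min\{G,\sqrt{L\Delta}\};\\
\xi_3&=\bigl(\sqrt{GL\Delta}\,\varphi\bigr)^{2/3},& \xi_3&\le\min\{G,L\Delta/G\}.
\end{aligned}
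\end{equation}
For fixed $\sigma,G,L,\Delta$, the range conditions hold once $\varphi$ is below a constant.

\begin{theorem}[Lower bound for non-convex functions]\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $Q\ge1$, $W=\ln(8ndQ)$, $d\ge W^C$ and $\delta\le1/(Cn\ln(en))$. Let $j\in\{1,2,3\}$, with $\xi_j$ in its range in~\eqref{eq:levels}. For every $Q$-query algorithm that is $(\varepsilon,\delta)$-DP on $\mathcal C_j$, there is an instance in $\mathcal C_j$, with an infinitely differentiable loss, on which
\[
\Pr\bigl[\|\nabla F(\hat{\mathbf x})\|>\xi_j/W^C\bigr]>\tfrac12 .
\]
\end{theorem}

\begin{corollary}[Optimal rates]\label{cor}
Fix $\sigma,G,L,\Delta$, and let $\delta=n^{-2}$ and $Q=(nd)^{c}$ for a sufficiently large constant $c$. There is a constant $C'$ such that, if $n\ge C'$ and $d,1/\varphi\ge\ln^{C'}n$, the smallest gradient norm that an $(\varepsilon,\delta)$-DP $Q$-query algorithm can guarantee with probability $2/3$ is
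\[
\tilde\Theta(\varphi^{1/3})\text{ on }\mathcal C_1,\qquad\tilde\Theta(\varphi^{1/2})\text{ on }\mathcal C_2,\qquad\tilde\Theta(\varphi^{2/3})\text{ on }\mathcal C_3 .
\]
\end{corollary}

Since $Q$ enters Theorem~\ref{thm:lower} only through its logarithm, quasi-polynomially many queries give the same exponents. The theorem covers random projection, dynamic noise, adaptive clipping, momentum, higher-order methods, and privacy analyses that exploit hidden iterates.

We do not rely on the theorems of~\cite{jiang}, and one discrepancy should be noted. The noise required by their Theorem~1 does not depend on the scale $\sigma_A$ of the projection matrix, although the sensitivity of the projected gradient does. With step size $\sigma_A^{-2}K^{-1/2}$, letting $\sigma_A\to\infty$ and then $K\to\infty$ would leave only $2\sigma/\sqrt B+\gamma$ in their Theorem~3. For large $d$ this already conflicts with~\cite{arora}. Theorem~\ref{thm:lower} applies to any calibration of their method that is private.

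The proof of Theorem~\ref{thm:lower} has three ideas. First, fingerprinting shows that privately releasing $N$ bits consistent with the data takes about $\sqrt N/\varepsilon$ records. We make the optimizer choose about $dT$ such bits along $T$ successive steps. Its output can only hold hashes of them, but we show that privacy of the hashes for every hash function implies privacy of each signed sum of the bits, which suffices. Second, we build a smooth function whose descent paths compute these hashes in polylogarithmic dimension. Its unwanted stationary points all have negative curvature along one fixed coordinate. Third, we couple copies of this function so that placing all copies at unwanted points solves a hard min-max problem.

\medskip\noindent\textbf{Limitation.}
Theorem~\ref{thm:lower} does not determine the rate for algorithms with unlimited queries. Some query restriction is necessary: on $\mathcal C_2$ and $\mathcal C_3$, the exponential mechanism with score $-\|\nabla F\|$ on a fine net achieves $\tilde{\mathcal O}(d/(n\varepsilon))$, which is better for small $d$. Our instances have a bounded initial gap, but their minimizers are far from the origin, so we make no claim under an additional diameter bound. We have not optimized the logarithmic factors, and we report no experiments.

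\section{Conclusions and Broader Impacts}
We determined the utility--privacy tradeoff of efficient black-box optimizers for three standard classes of non-convex empirical risks. Projection and noise scheduling may improve constants, memory use or behavior on particular tasks. A better worst-case exponent requires additional assumptions, access to the structure of the loss, or very many queries.

\appendix
\section{Appendix}
\subsection{Additional Related Works}
Several ingredients come from earlier work. Fingerprinting lower bounds for DP are due to Bun, Ullman and Vadhan~\cite{buv}. The prior in Appendix~\ref{app:finger} follows Peter, Tsfadia and Ullman~\cite{ptu}, and padding with inactive records is standard~\cite{bst}. Hiding a chain in random directions follows~\cite{woodworth,carmon}. Lemma~\ref{lem:minmax} is a version of the construction of Bernasconi and Castiglioni~\cite{bc} and of its query form by Bernasconi, Castiglioni, Celli and Hollender~\cite{bcch}. We include a proof to obtain the black-box statement we need against randomized algorithms. The hash argument is in the spirit of hardness results based on traitor tracing~\cite{dnrrv}.

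Blocki et al.~\cite{blocki} combine random oracles with fingerprinting to study sublinear-time privacy. Menart and Nikolov~\cite{menart} bound the number of gradients needed in private convex optimization. Neither concerns the attainable non-convex rate.

\subsection{Proof for privacy guarantee}
\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Put $\lambda=1+2\ln(1/\delta)/\varepsilon$, so that $\lambda(\lambda-1)\le6\ln^2(1/\delta)/\varepsilon^2$. Suppose step $k$ releases $P_k$ and $P_k(\mathbf g_k+\epsilon_k)$. Given the past, neighboring datasets change $\mathbf g_k$ by a vector $v$ with $\|v\|\le2\tau/n$. The $\lambda$-th moment of the likelihood ratio of this step is
\[
\E\exp\Bigl(\frac{\lambda(\lambda-1)\|P_kv\|^2}{2\sigma_{\epsilon,k}^2}\Bigr)\le\E e^{t_k\mathsf B},\qquad t_k=\frac{12\tau^2\ln^2(1/\delta)}{n^2\varepsilon^2\sigma_{\epsilon,k}^2}\le\frac d4,
\]
where $\mathsf B=\|P_ke_1\|^2$. The product of $\mathsf B$ and an independent $\chi^2_d$ variable has law $\chi_p^2$. By Jensen's inequality, $\E e^{t_k\mathsf B}\le(1-2t_k/d)^{-p/2}\le e^{2pt_k/d}$. The hypothesis gives $\sum_k2pt_k/d\le\ln(1/\delta)$. Hence the transcript has R\'enyi divergence of order $\lambda$ at most $\ln(1/\delta)/(\lambda-1)=\varepsilon/2$. Conversion to approximate DP adds $\ln(1/\delta)/(\lambda-1)=\varepsilon/2$~\cite{mironov}.
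\end{proof}

\subsection{Proof for non-convex objectives}
\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Since $pK\ge d\ge2\ln(1/\delta)$, Theorem~\ref{thm:privacy} applies. Fix $k$ and write $\mu=\nabla F(\mathbf x_k)$, $\bar\mu=\clip_\tau(\mu)$ and $\mathbf g=\mathbf g_k$. Clipping is non-expansive, so $\|\mathbf g-\bar\mu\|\le\sigma\le\tau/4$. If $\|\mu\|\ge\tau/2$, this is at most $\|\bar\mu\|/2$. Otherwise
\[
\|\mathbf g-\bar\mu\|\le\frac1n\sum_s\bigl(\|\nabla f(\mathbf x_k,s)-\mu\|-\tau/2\bigr)_+\le\frac{\sigma^2}{2\tau}=\frac\xi2 .
\]
If $\mu\ne\bar\mu$, then $\|\bar\mu\|=\tau$ and $\langle\bar\mu,\mathbf g\rangle\ge0$. So in all cases $\langle\mu,\mathbf g\rangle\ge\langle\bar\mu,\mathbf g\rangle$, and
\[
-\langle\mu,\mathbf g\rangle+\tfrac12\|\mathbf g\|^2\le-\tfrac12\|\bar\mu\|^2+\tfrac12\|\mathbf g-\bar\mu\|^2\le-\tfrac38\|\bar\mu\|^2+\tfrac18\xi^2 .
\]
Smoothness and $\E P_k=(p/d)I$ now give
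\[
\E[F(\mathbf x_{k+1})\mid\mathbf x_k]\le F(\mathbf x_k)+\frac p{dL}\Bigl(-\tfrac38\|\bar\mu\|^2+\tfrac18\xi^2+\tfrac12d\sigma_{\epsilon,k}^2\Bigr).
\]
We have $L\Delta/\xi^2\le pK/d\le2L\Delta/\xi^2$, and therefore $d\sigma_{\epsilon,k}^2/2\le24\xi^2$. Summing over $k$ yields
\[
\E\min\{\|\nabla F(\hat{\mathbf x})\|,\tau\}^2\le\tfrac83\bigl(1+\tfrac18+24\bigr)\xi^2=67\xi^2 .
\]
Since $\tau\ge16\xi$ and $67/225<1/3$, Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bounds are Theorem~\ref{thm:lower}. For $\mathcal C_1$ use Theorem~\ref{thm:utility}. For $\mathcal C_2$ take $p=d$ and $\tau=G$, so that $\mathbf g=\mu$. The calculation above then gives $\E\|\nabla F(\hat{\mathbf x})\|^2\le2L\Delta/K+24G^2K\varphi^2\ln(1/\delta)$, and we optimize $K$. For $\mathcal C_3$, Theorem~1 of~\cite{arora} gives expected gradient norm $\tilde{\mathcal O}(\xi_3+G\varphi)$. Each method makes polynomially many queries.
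\end{proof}

\subsection{Proof for the lower bound}
Fix integers $1\le T\le n^2$ and $1\le n_0\le n$, to be specified in~\eqref{eq:params}. Let $m=D=\lceil C_1W\rceil$ for a large absolute constant $C_1$, and let $R=\lfloor\log_2T\rfloor+1=\mathcal O(W)$. All implicit constants and polynomials are absolute. A \emph{smooth step} is a monotone $C^\infty$ function with the stated constant values on two half-lines.

\subsubsection{A hard min-max function}
Call $(U,Y)\in[-1,1]^M\times[-1,1]^M$ an \emph{$\epsilon$-equilibrium} of $\Gamma$ if
\[
\langle\nabla_U\Gamma,U'-U\rangle\ge-\epsilon\quad\text{and}\quad\langle\nabla_Y\Gamma,Y'-Y\rangle\le\epsilon\qquad\text{for all }U',Y'\in[-1,1]^M .
\]

\begin{lemma}[after~\cite{bc,bcch}]\label{lem:minmax}
There are $M,1/\epsilon\le\poly(m)$ such that each $L_0$-Lipschitz map $B$ as in Lemma~\ref{lem:brouwer} defines a $C^\infty$ function $\Gamma$ on $[-1,1]^{2M}$ with these properties. The function and its first two derivatives are bounded by $\poly(m)$. Near any given point, it is determined by $\poly(m)$ evaluations of $B$. From any $\epsilon$-equilibrium, $\poly(m)$ evaluations of $B$ yield a point with $\|B(p)-p\|_\infty\le2\zeta$.
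\end{lemma}
\begin{proof}
We first smooth $B$. Take the $m+1$ grids $(\zeta/L_0)(\mathbb Z^m+\frac{i}{m+1}\mathbf 1)$, $0\le i\le m$. Let $\chi:\R\to[0,1]$ be smooth and $1$-periodic, zero within $\frac1{8(m+1)}$ of $\mathbb Z$, and one at distance at least $\frac1{4(m+1)}$ from $\mathbb Z$. Give grid $i$ the weight $\prod_a\chi(L_0p_a/\zeta-\frac i{m+1})$ at $p$. Each coordinate lowers the weight of at most one grid, so some weight equals one. Let $\tilde B(p)$ be the weighted average of $B$ at the centers of the cells containing $p$, with centers projected onto the cube. Then $\tilde B$ is smooth, maps the cube to itself, and is within $\zeta$ of $B$ in $\ell_\infty$. Locally it depends on $m+1$ values of $B$, and its first two derivatives are at most $\poly(m)$. Put $\Theta(p)=\tilde B(p)-p$. It suffices to list $\poly(m)$ points, one of which has $\|\Theta\|_\infty\le\zeta$.

Let $N_1=\lceil81m/\zeta^2\rceil$, let $N_2$ be chosen below, and let $\epsilon=1/(18N_1N_2^2)$. The variables are blocks $U_{a,j},Y_{a,j}\in[-1,1]^m$ for $a\in[m]$ and integers $|j|\le N_2$. Define
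\[
Z_{a,j}=Y_{a,j}-U_{a,j},\qquad E_a=\sum_j\|Z_{a,j}\|^2,\qquad I_a=\sum_j\langle\Theta(U_{a,j}),Z_{a,j}\rangle .
\]
Let $p_a$ be a smooth step of $E_a$, equal to $-1$ for $E_a\le5m$ and to $1$ for $E_a\ge6m$. Let $\vartheta_a$ be a smooth step of $\Theta_a(p)$, equal to $0$ for $\Theta_a(p)\le-\zeta$ and to $1$ for $\Theta_a(p)\ge\zeta$. Set
\[
\Gamma=\sum_a\vartheta_aI_a+\sum_{a,j}\frac j{2N_1}\|Z_{a,j}\|^2 .
\]
Write $c_a=2\sum_{a'}I_{a'}\,\partial\vartheta_{a'}/\partial E_a$ and $c_{a,j}=c_a+j/N_1$. In block $(a,j)$,
\[
\nabla_Y\Gamma=\vartheta_a\Theta(U)+c_{a,j}Z,\qquad\nabla_U\Gamma=-\vartheta_a\Theta(U)+\vartheta_a\nabla\Theta(U)^\top Z-c_{a,j}Z .
\]

Consider an $\epsilon$-equilibrium. Testing $Y'=U$ and $U'=Y$ in one block gives $|c_{a,j}|\|Z_{a,j}\|^2\le\vartheta_aP\|Z_{a,j}\|+\epsilon$, where $P=\sup(\|\Theta\|+2\sqrt m\|\nabla\Theta\|)$. For each $a$, at most one $j$ has $|c_{a,j}|<1/(2N_1)$, and for it $\|Z_{a,j}\|\le2\sqrt m$. All other $j$ satisfy
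\begin{equation}\label{eq:Z}
\|Z_{a,j}\|\le\frac{\vartheta_aP}{|c_{a,j}|}+\frac1{3N_2}.
\end{equation}
Summing this harmonic series bounds every $|I_a|$. It follows that $|c_a|\le P'N_1\ln(3N_2)$, where $P'=\poly(m)$ does not depend on $N_2$. Choose $N_2=\poly(m)$ with $N_2/N_1\ge1+P'N_1\ln(3N_2)$. Then each $a$ has at least $N_1$ indices $j$ with $|c_{a,j}|\le1$.

If $\Theta_a(p)\le-\zeta$, then $\vartheta_a=0$, and~\eqref{eq:Z} gives $E_a\le4m+1$. So $p_a=-1$ and $\Theta_a(p)\ge0$, a contradiction. If $\Theta_a(p)\ge\zeta$, then $\vartheta_a=1$ and $p_a<1$, so $E_a<6m$. Some block therefore has $|c_{a,j}|\le1$ and $\|Z\|^2\le6m/N_1$. Testing $Y'=\tilde B(U)$ there gives $\langle\Theta(U)+c_{a,j}Z,\Theta(U)-Z\rangle\le\epsilon$. Hence
\[
\|\Theta(U)\|\le3\|Z\|+\sqrt\epsilon\le9\sqrt{m/N_1}\le\zeta .
\]
Thus $p$ or one of the $U_{a,j}$ has $\|\Theta\|_\infty\le\zeta$. The other claims follow from the formula for $\Gamma$.
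\end{proof}

\subsubsection{A smooth hash chain}
\paragraph{Names and keys.}
Let $\mathcal H$ be a finite set of \emph{names}, let $h_0\in\mathcal H$, and let $H_i:\mathcal H\times\{\pm1\}\to\mathcal H$ be arbitrary maps for $i\in[T]$. Take unit vectors in $\R^D$: a \emph{codeword} $e_{i,h}$ for each level $i\in[T]$ and name $h$, and two \emph{keys} $\kappa_{i,+},\kappa_{i,-}$ for each level. Assume they are \emph{separated}, meaning that all pairwise inner products are at most $1/10$.

A vector $v\ne0$ is \emph{aligned} with a unit vector $e$ if $\langle v,e\rangle\ge\frac34\|v\|$. It is aligned with at most one of our vectors, since $\|e+e'\|\le\sqrt{2.2}<3/2$.

A point $x=(t,w,z)$ consists of a clock $t\in\R$, a state $w=(y,v_0,\dots,v_{R-1})\in\R\times(\R^D)^R$, and key registers $z=(z_+,z_-)\in\R^{2D}$. The registers $v_\ell$ store past names in the pattern of a binary counter. For $i\ge1$, let $\ell(i)$ be the exponent of $2$ in $i$, and let $a_i=2^{\ell(i)+1}$. Put $S(0)=\emptyset$ and $S(i)=S(i-2^{\ell(i)})\cup\{i\}$. The values $\ell(j)$, $j\in S(i)$, are the positions of the ones in the binary expansion of $i$. Also,
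\begin{equation}\label{eq:sum}
a_1+\dots+a_i\le2iR\qquad(i\le T).
\end{equation}
Set $V_i=5(a_1+\dots+a_i)$ and $V_0=0$.

\paragraph{Nodes.}
An \emph{entry} $(j,h,a)$ prescribes the value $a\,e_{j,h}$ for the register $v_{\ell(j)}$; we call $a$ its amplitude. The \emph{root} is a node of level $0$ with no entries. For each $i\in[T]$ there are the following nodes of level $i$, one for every choice of the names $h_j$ involved.
\begin{itemize}
\item A \emph{seed} with bit $b\in\{\pm1\}$ has \emph{stage} $r=0$. Its entries are $(j,h_j,a_j)$ for $j\in S(i-1)$, and $(i,H_i(h_{i-1},b),1)$.
\item A node of stage $r\in\{1,\dots,\ell(i)+1\}$ has entries $(j,h_j,a_j)$ for $j\in S(i-2^{r-1})$, and $(i,h_i,2^r)$.
\end{itemize}
The entries of a node occupy distinct registers. The root and the nodes of the last stage are called \emph{resting}. A resting node of level $i$ has exactly the entries $(j,h_j,a_j)$, $j\in S(i)$.

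The \emph{type} of a node is its level, its stage and, for a seed, its bit. There are at most $4T+1$ types. Number them $0,1,2,\dots$ in order of level, then stage, then bit, and let $t_\nu$ be the number of the type of $\nu$. Let $w_\nu$ have $y$ equal to the level of $\nu$, the prescribed register values, and zeros elsewhere. Put $V_\nu=V_{i-1}+5\cdot2^r$ at level $i$ and stage $r$, and $V_\nu=0$ at the root. Resting nodes of level $i$ have $V_\nu=V_i$. Write $\dist(\nu,\nu')=|t_\nu-t_{\nu'}|+\|w_\nu-w_{\nu'}\|$.

Every entry $(j,h,a)$ with $a\ge2$ is a \emph{check}, with deviation $\dev=\|v_{\ell(j)}/a-e_{j,h}\|$. A seed with bit $b$ at level $i$ has one more check, of amplitude $2$, with deviation $\|z_b/2-\kappa_{i,b}\|$. A node is \emph{live} at $x$ if all its deviations are at most $0.65$. Such a deviation implies alignment, because $\sqrt{1-0.65^2}>3/4$. A node is determined by its type and its checks, so
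\begin{equation}\label{eq:unique}
\text{at most one node of each type is live at }x.
\end{equation}

\paragraph{The function.}
Let $\psi(v)=\sqrt{10^{-4}+\|v\|^2}$ in any dimension. Let $\varrho$ be a smooth step equal to $0$ below $0.55$ and $1$ above $0.6$. Let $\chi$ now be a smooth step equal to $1$ below $0.6$ and $0$ above $0.65$. With $\beta=C_2R^2$ for a large absolute constant $C_2$, define
\begin{gather*}
A_\nu(x)=\psi(t-t_\nu)+\psi(w-w_\nu)-V_\nu+40R\sum_{\text{checks of }\nu}a\,\varrho(\dev),\qquad
\chi_\nu(x)=\prod_{\text{checks of }\nu}\chi(\dev),\\
\mathcal Z=\sum_\nu\chi_\nu e^{-\beta A_\nu},\qquad\Phi=-\beta^{-1}\ln\mathcal Z .
\end{gather*}
The root has no checks, so $\mathcal Z>0$ and $\Phi$ is $C^\infty$. A node that is not live at $x$ contributes zero in a neighborhood of $x$.

\begin{lemma}\label{lem:dominate}
If $\nu$ has a check with deviation at least $0.6$ at $x$, then $e^{-\beta A_\nu(x)}\le e^{-\beta}\mathcal Z(x)$. The derivatives of $\Phi$ of orders one to three are bounded by $\poly(R)$, and $\Phi(0)-\inf\Phi\le10TR+2$.
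\end{lemma}
\begin{proof}
Let $\nu$ have level $i$ and stage $r$, and let the check have amplitude $a$. Every check of $\nu$ has amplitude at least $2^r$, so $2^r\le a$. Define
\[
i'=\begin{cases}i-1&\text{for the key check,}\\ i-2^{r-1}&\text{for the entry of level }i,\\ j-2^{\ell(j)}&\text{for an entry of level }j<i.\end{cases}
\]
In the last case $j\in S(i-1)$, so $i\le j+2^{\ell(j)}$. In every case $i-i'\le a$, and $i'$ is divisible by a power of two that is at least $i-i'$. Hence $a_k=a_{k-i'}$ for $i'<k<i$.

Let $\nu'$ be the resting node of level $i'$ that shares with $\nu$ its entries at the levels in $S(i')$. Its checks are among those of $\nu$ and exclude the given one. By~\eqref{eq:sum}, $V_\nu-V_{\nu'}\le10aR+5a\le15aR$. A node of any stage $r'$ comes at most $r'+2\le5\cdot2^{r'}$ types after the preceding resting type, so $t_\nu-t_{\nu'}\le V_\nu-V_{\nu'}$. Moreover $\|w_\nu-w_{\nu'}\|\le4a$: the level and the entry of level $i$ contribute at most $a$ each, and the other deleted amplitudes are distinct powers of two not exceeding $a$. Since $\psi$ is $1$-Lipschitz,
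\[
A_{\nu'}\le A_\nu+30aR+4a-40aR\le A_\nu-1 .
\]
A node minimizing $A_\nu(x)$ thus has all deviations below $0.6$, and so has $\chi_\nu=1$. This proves the first claim.

By~\eqref{eq:unique} and $4T+1\le e^\beta$, we obtain $\sum_{\nu\text{ live}}e^{-\beta A_\nu}\le2\mathcal Z$. The derivatives of $A_\nu$ and $\chi_\nu$ of orders one to three are at most $\poly(R)$, because the $k$-th derivative of $a\varrho(\dev)$ is $\mathcal O(a^{1-k})$. So those of $\mathcal Z$ are at most $\poly(R)\mathcal Z$, which gives the derivative bounds. Finally, the root gives $\Phi(0)\le0.02$, while $\Phi\ge-V_T-1$.
\end{proof}

\paragraph{Reading the data.}
Let $\Omega(z)=\Omega_0(\|z\|)$, where $\Omega_0$ is smooth, $\Omega_0(r)=r^2/2$ on $[0,3]$, $0\le\Omega_0''\le1$, and $\Omega_0'=4$ on $[5,\infty)$. Then $\|\nabla\Omega\|\le4$ and $\|\nabla^2\Omega\|\le1$. Let $\eta:\R\to[0,1]$ be smooth, supported in $[-\frac12,\frac12]$, equal to $1$ on $[-0.1,0.1]$, with $|\eta'|\le3$. For $s=(s_1,\dots,s_T)$ with $s_i\in\R^{2D}$ and $\|s_i\|\le2$, put
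\[
\mathcal R(x;s)=\frac1{300}\Bigl(\Omega(z)-\sum_{i=1}^T\eta(y-i+1)\langle\nabla\Omega(z),s_i\rangle\Bigr),\qquad\Psi=\Phi+\mathcal R .
\]
The function $\mathcal R$ is affine in $s$, depends on $x$ only through $(y,z)$, and has $|\partial_y\mathcal R|\le0.08$. Call $s$ \emph{valid} if each $s_i$ has the form $(2p_+\kappa_{i,+},2p_-\kappa_{i,-})$ for some $p_\pm\ge0$, depending on $i$, with $p_++p_-=1$. Call $x$ \emph{finished} if $v_{\ell(T)}$ is aligned with a codeword of level $T$.

\begin{lemma}\label{lem:saddle}
If $s$ is valid and $\|\nabla\Psi(x;s)\|\le10^{-5}$, then $x$ is finished or $\partial_t^2\Phi(x)\le-1$.
\end{lemma}
\begin{proof}
Suppose that neither conclusion holds. Let $\mu_\nu=\chi_\nu e^{-\beta A_\nu}/\mathcal Z$. The cutoffs do not involve $t$, so
\[
\partial_t\Psi=\E_\mu\psi'(t-t_\nu),\qquad\partial_t^2\Phi=\E_\mu\psi''(t-t_\nu)-\beta\operatorname{Var}_\mu\psi'(t-t_\nu).
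\]
As $\psi''\le100$, the variance is at most $101/\beta$. If $|t-t_\nu|\ge0.01$, then $|\psi'(t-t_\nu)|>0.7$. By Chebyshev's inequality, such nodes have total weight at most $300/\beta$. The other nodes share one type. By~\eqref{eq:unique}, a single node $\nu$ has $\mu_\nu\ge1-300/\beta>1/2$.

We have
\[
\nabla\Phi=\sum_{\nu'}\mu_{\nu'}\nabla A_{\nu'}-\frac1{\beta\mathcal Z}\sum_{\nu'}e^{-\beta A_{\nu'}}\nabla\chi_{\nu'} .
\]
Here $\|\nabla A_{\nu'}\|=\mathcal O(R^2)$, and the second term is $\mathcal O(R/\beta)$ by Lemma~\ref{lem:dominate}. For large $C_2$ it follows that $\|\nabla(A_\nu+\mathcal R)\|\le2\cdot10^{-5}$. In particular $\|\nabla_wA_\nu\|<0.1$. The $w$-gradient of each check term has nonnegative inner product with $w-w_\nu$. If $\|w-w_\nu\|\ge0.01$, the term $\psi(w-w_\nu)$ would therefore force $\|\nabla_wA_\nu\|>0.7$. So $\|w-w_\nu\|<0.01$.

Since $\nu$ is live and $x$ is not finished, $\nu$ is not a resting node of level $T$. We exhibit a node $\nu'$ whose deviations are all at most $0.51$ and for which $V_{\nu'}-V_\nu\ge\dist(\nu,\nu')+1$.

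Suppose $\nu$ is not resting. Let $\nu'$ be the node of the next stage with the same names in the entries it retains. The entry whose amplitude doubles has deviation at most $0.505$, and the others at most $0.005$. From a seed, the distance is at most $3$ and $V$ increases by $5$. From stage $r\ge1$, one entry of amplitude $2^r$ is deleted, the distance is at most $1+2^{r+1}$, and $V$ increases by $5\cdot2^r$.

Suppose $\nu$ is resting at level $i-1<T$. Then $|y-i+1|<0.01$ and $A_\nu$ does not depend on $z$. Hence $\|\nabla\Omega(z)-\nabla^2\Omega(z)s_i\|\le0.006$. For $\|z\|\ge3$ the left side is at least $1$, so $\|z\|<3$ and $\|z-s_i\|\le0.006$. Choose $b$ with $p_b\ge1/2$, and let $\nu'$ be the seed of level $i$ with bit $b$ that extends $\nu$. Its key deviation is at most $0.503$ and its other deviations at most $0.005$. The distance is at most $4$, and $V$ increases by $5$.

In both cases $\chi_{\nu'}=1$ and $A_{\nu'}\le A_\nu-1$. Thus $\mu_{\nu'}>\mu_\nu>1/2$, a contradiction.
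\end{proof}

\subsubsection{Hiding the saddle points}
A \emph{group} consists of $M$ points $x^1,\dots,x^M$ of the chain and a vector $u\in\R^M$. Let $\omega(v)=v/\sqrt{1+v^2}$, applied to vectors coordinatewise. With $\Gamma$ and $\epsilon$ from Lemma~\ref{lem:minmax}, define
\[
\mathcal F(x^1,\dots,x^M,u;s)=\sum_{a=1}^M\Psi(x^a;s)+\rho^3\,\Gamma\bigl(\omega(u),\omega(\lambda)\bigr)+\rho^4\sum_{a=1}^M\sqrt{1+u_a^2},\qquad\lambda_a=-\frac{\partial_t\Phi(x^a)}{\rho^2}.
\]
At an unwanted stationary point of the chain, the clock sits near a maximum. It can therefore play the maximizing role in $\Gamma$.

\begin{lemma}\label{lem:group}
There is $\rho=1/\poly(W)$ such that the following holds for valid $s$. If $\|\nabla\mathcal F\|\le\rho^4/2$, then some $x^a$ is finished or $(\omega(u),\omega(\lambda))$ is an $\epsilon$-equilibrium of $\Gamma$.
\end{lemma}
\begin{proof}
The gradient of the $\Gamma$ term with respect to $x^a$ has norm at most $\rho\poly(W)$. For small $\rho$, each $x^a$ therefore has $\|\nabla\Psi\|\le10^{-5}$. Suppose none is finished. Then $k_a:=-\partial_t^2\Phi(x^a)\ge1$ by Lemma~\ref{lem:saddle}. The derivatives of $\mathcal F$ in the clock of $x^a$ and in $u_a$ give
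\[
\bigl|k_a\omega'(\lambda_a)\partial_{Y_a}\Gamma-\rho\lambda_a\bigr|\le\rho^3/2,\qquad\bigl|\omega'(u_a)\partial_{U_a}\Gamma+\rho\,\omega(u_a)\bigr|\le\rho/2 .
\]
For $|v|\le\rho^{-1/6}$ we have $\omega'(v)\ge\rho^{1/2}/3$. For $|v|>\rho^{-1/6}$ we have $|\omega(v)|\ge\max\{0.7,1-\rho^{1/3}\}$.

Thus either $|\partial_{Y_a}\Gamma|\le6\rho^{1/3}$, or $Y_a=\omega(\lambda_a)$ is within $\rho^{1/3}$ of $\pm1$ and $\partial_{Y_a}\Gamma$ has the sign of $Y_a$. Likewise, either $|\partial_{U_a}\Gamma|\le6\rho^{1/3}$, or $U_a=\omega(u_a)$ is within $\rho^{1/3}$ of $\pm1$ and $\partial_{U_a}\Gamma$ has the sign of $-U_a$. Summing over coordinates gives an equilibrium with tolerance $M\rho^{1/3}\max\{12,\sup\|\nabla\Gamma\|\}$. This is at most $\epsilon$ for small enough $\rho=1/\poly(W)$.
\end{proof}

\subsubsection{The hard instances}
A group has dimension $d_0\le\poly(W)$. Take $J=\lfloor d/d_0\rfloor$ groups and leave the remaining coordinates unused. Each group has its own codewords, keys and maps $H_i$, and all use the same $B$. The data universe is
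\[
\mathcal S=\{(s_{g,i})_{g\in[J],\,i\in[T]}:s_{g,i}\in\R^{2D},\ \|s_{g,i}\|\le2\}.
\]
Write
\[
\frac1J\sum_{g=1}^J\mathcal F_g(\sqrt J\,\mathbf x_g;s_g)=\mathcal G(\mathbf x)+\mathcal L(\mathbf x;s),
\]
where $\mathcal L$ is linear in $s$. The formula for $\mathcal L$ involves no codewords, keys or maps. The squared gradient norm of the sum is $\frac1J\sum_g\|\nabla\mathcal F_g\|^2$, and its Hessian has diagonal blocks $\nabla^2\mathcal F_g$.

By Lemmas~\ref{lem:minmax} and~\ref{lem:dominate}, we can fix $\Pi=W^{\mathcal O(1)}$, independent of $T$ and $n_0$, with the following properties whenever the vectors are separated:
\begin{itemize}
\item $\sup\|\nabla^k\mathcal G\|+\sup\|\nabla^k\mathcal L\|\le\Pi$ for $k=1,2$;
\item for each $s$, the value of $\mathcal G+\mathcal L(\cdot;s)$ at $0$ exceeds its infimum by at most $\Pi T$;
\item $\Pi\ge4/\rho^4$ and $\Pi>2^{10}\ln(en)\sqrt{2d_0}$.
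\end{itemize}
Choose the constant $C$ of the theorem so that $W^C\ge\Pi^4$ and $C\ge2^{11}$.

Let $\xi=\xi_j$. Put $q=\xi^2/\sigma^2$ for $j=1$, and $q=\xi/G$ for $j=2,3$. The range conditions in~\eqref{eq:levels} say exactly that $\varphi\le q\le1$. Set
\begin{equation}\label{eq:params}
T=\Bigl\lceil\frac{q^2}{\varphi^2}\Bigr\rceil,\quad n_0=\Bigl\lceil\frac{qn}{\Pi^2}\Bigr\rceil,\quad l=\frac{\Delta\varphi^2}{\xi q^2},\quad
f(\mathbf x,s)=\frac{\xi l}{\Pi^3}\Bigl(\mathcal G(\mathbf x/l)+\frac n{n_0}\mathcal L(\mathbf x/l;s)\Bigr).
\end{equation}
Then $T\le n^2$ and $n_0\le n$. Since $d\ge\Pi^4$ and $J\ge d/(2d_0)$,
\begin{equation}\label{eq:few}
n_0\varepsilon\le1+\frac{\sqrt{dT}}{\Pi^2}\le\frac{\sqrt{dT}}\Pi<\frac{\sqrt{JT}}{2^{10}\ln(en)} .
\end{equation}

A matrix $X\in\{\pm1\}^{n_0\times JT}$, with columns indexed by $(g,i)$, defines a dataset $\mathcal D(X)$. Each row becomes a record whose component $s_{g,i}$ is $(2\kappa_{g,i,+},0)$ or $(0,2\kappa_{g,i,-})$, according to its sign in column $(g,i)$. The other $n-n_0$ records are zero. If $\bar s$ is the mean of the first $n_0$ records, then $\bar s$ is valid in every group and
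\[
F(\mathbf x)=\xi l\,\Pi^{-3}\bigl(\mathcal G(\mathbf x/l)+\mathcal L(\mathbf x/l;\bar s)\bigr).
\]

These instances lie in $\mathcal C_j$. Indeed, the initial gap is at most $\xi lT/\Pi^2\le\Delta$, and $\nabla F$ is $(\xi/l)$-Lipschitz. Each $f(\cdot,s)$ is $(\xi/q)$-Lipschitz, with a $\xi/(ql)$-Lipschitz gradient. The common term $\mathcal G$ does not affect the gradient variance, which is at most $\frac{n_0}n\bigl(\frac{\xi n}{\Pi^2n_0}\bigr)^2\le\xi^2/q$. It remains to note that $l=\xi/L$ for $j=1,2$, and $l=G/L$ for $j=3$.

Finally, by Markov's inequality,
\begin{equation}\label{eq:groups}
\|\nabla F(\mathbf x)\|\le\xi/\Pi^4\quad\Longrightarrow\quad\|\nabla\mathcal F_g\|\le\rho^4/2\ \text{ for at least $3J/4$ groups}.
\end{equation}

\subsubsection{From private hashes to private signed sums}
Suppose that Theorem~\ref{thm:lower} fails. Then some $Q$-query algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP on $\mathcal C_j$ and achieves $\|\nabla F(\hat{\mathbf x})\|\le\xi/\Pi^4$ with probability at least $1/2$ on every instance in $\mathcal C_j$. We may assume that it outputs a point after at most $Q$ queries whatever answers it receives. Put
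\[
\delta_0=\frac1{2^{13}n\ln(en)},\qquad N=\bigl\lceil3(2n^2dQ)^2/\delta_0\bigr\rceil .
\]

Fix $B$ and a \emph{test vector} $\gamma\in\{0,\pm1\}^{JT}$. Let $\mathcal H=\mathbb Z_{2T+1}\times[N]$ and $h_0=(0,1)$. The first component of a name, represented in $[-T,T]$, is its \emph{label}. Define
\[
H_{g,i}(h,b)=\bigl(\operatorname{label}(h)+b\gamma_{g,i},\ \pi_{g,i}(h,b)\bigr),
\]
where the values $\pi_{g,i}(h,b)$ are independent and uniform in $[N]$. Draw all codewords and keys independently and uniformly from the sphere. There are $N_*=e^{\mathcal O(W)}$ of them.

In the \emph{real experiment}, we run $\mathcal A$ on $(f,\mathcal D(X))$. Call a group of its output finished if it contains a finished point. In each finished group, the first such point identifies a name of level $T$. Let $\mathsf S$ be the sum of the labels of these names, and let $\mathsf N$ be the number of finished groups. If the vectors are not separated, set $\mathsf S=\mathsf N=0$ instead.

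\begin{lemma}\label{lem:sim}
For each $X$ there is a random vector $\mathbf b(X)\in\{0,\pm1\}^{JT}$, whose law does not depend on $\gamma$, with two properties. Each nonzero coordinate of $\mathbf b(X)$ occurs in the corresponding column of $X$. For every $\gamma$, the laws of $(\mathsf S,\mathsf N)$ and $(\langle\mathbf b(X),\gamma\rangle,\|\mathbf b(X)\|_1/T)$ are within total variation distance $\delta_0$.
\end{lemma}
\begin{proof}
Call a bit \emph{legal} at $(g,i)$ if it occurs in that column of $X$. We describe a simulator that reads the hidden objects only when needed. Initially it knows the name $h_0$ at level $0$ and the keys of legal bits, so it can give $\mathcal D(X)$ to $\mathcal A$.

On a query, it does the following for each group, each of its $M$ points, and each level $i$. It finds the earliest discovered name $h$ of level $i-1$, among those known before the query, whose codeword is aligned with $v_{\ell(i-1)}$. For $i=1$ it takes $h_0$. If there is such a name, it evaluates $H_{g,i}(h,b)$ for each legal $b$, reads the resulting codeword, and marks the resulting name as known. It answers the query using, in each sum $\mathcal Z$, only the nodes whose checks involve vectors read before the query and whose unchecked entry, if any, has now been read.

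Consider three bad events in this simulated run.
\begin{enumerate}
\item The vectors are not separated. This has probability at most $N_*^2e^{-D/200}$.
\item A register of a query, or of the output, is aligned with a vector not read beforehand. Given the past, each unread vector is uniform. So this has probability at most $(Q+1)dN_*e^{-9D/32}$.
\item Two distinct evaluated arguments of some $\pi_{g,i}$ receive the same value. There are at most $2TMJQ\le2n^2dQ$ evaluations, so this has probability at most $\delta_0/3$.
\end{enumerate}
For large $C_1$ the total is at most $\delta_0$. Outside the first two events, the simulator includes every live node. Its function then agrees with the true one near each query, so $\mathcal A$ behaves as in the real experiment. Every name identified from the output is then known.

Now define an \emph{ideal run}. It is the same simulation, except that names are bit strings, $h_0$ is empty, $H_{g,i}(h,b)$ appends $b$ to $h$, and each new string receives a fresh uniform codeword. It does not involve $\gamma$. In each group of the output, take the first point whose register $v_{\ell(T)}$ is aligned with the codeword of a known string of length $T$. Let $\mathbf b_g$ be the earliest discovered such string, or zero if there is no such point. Known strings contain only legal bits.

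The simulator's answers depend on names only through their codewords and their order of discovery. Until the third event occurs, each new evaluation produces a new name with a fresh codeword. We can therefore couple the two runs to agree until that event. The name corresponding to a string $(b_1,\dots,b_T)$ has label $\sum_ib_i\gamma_{g,i}$. Outside the bad events, this gives $\mathsf S=\langle\mathbf b,\gamma\rangle$ and $\mathsf N=\|\mathbf b\|_1/T$.
\end{proof}

Let $X$ and $X'$ differ in one row. Once $B$, $\gamma$, the maps and separated vectors are fixed, the loss is fixed. The datasets $\mathcal D(X)$ and $\mathcal D(X')$ are then neighbors in $\mathcal C_j$, and $\mathsf S$ is a fixed function of the output. We apply privacy, average over the maps and vectors, and use Lemma~\ref{lem:sim}. Since $\delta\le4\delta_0$, we obtain, for every $\gamma$ and every set $E$,
\begin{equation}\label{eq:transfer}
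\Pr[\langle\mathbf b(X),\gamma\rangle\in E]\le e^\varepsilon\Pr[\langle\mathbf b(X'),\gamma\rangle\in E]+8\delta_0 .
\end{equation}

\subsubsection{Fingerprinting and completion of the proof}\label{app:finger}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda=4\ln(en)$. Independently for each column $c$, draw $\theta_c$ uniformly from $[-\Lambda,\Lambda]$. Given $\theta$, draw rows $X^{(0)},X^{(1)},\dots,X^{(n_0)}$ with independent signs, where $\E X^{(a)}_c=\tanh\theta_c$. Let $X$ consist of rows $1,\dots,n_0$.

\emph{Choice of $B$.} Consider the following fixed-point algorithm. It draws $X$, the maps and the vectors, and runs the real experiment with $\gamma=0$. It then applies the procedure of Lemma~\ref{lem:minmax} to $(\omega(u),\omega(\lambda))$ in every group of the output, testing each candidate. It evaluates $B$ at most $(Q+1)J\poly(m)\le2^{c_0m}$ times, if $C_1$ is large. By Lemma~\ref{lem:brouwer}, we can fix $B$ so that it succeeds with probability less than $1/10$.

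For this $B$, Lemma~\ref{lem:group} and~\eqref{eq:groups} give $\mathsf N\ge3J/4$ with probability at least $\frac12-\frac1{10}-\delta_0$. By Lemma~\ref{lem:sim}, $\mathbf b=\mathbf b(X)$ has $\|\mathbf b\|_1\ge3JT/4$ with probability at least $1/3$. Hence
\begin{equation}\label{eq:many}
\E\|\mathbf b\|_1\ge JT/4 .
\end{equation}

\emph{Accuracy forces correlation.} Let $u_c^\pm$ be the probability that $\mathbf b_c\ne0$, given that column $c$ of $X$ is constantly $\pm1$. A column is non-constant with probability at most
\[
\frac1\Lambda\int_0^\Lambda\min\{1,n_0e^{-2\theta}\}\,d\theta\le\frac{\ln(en_0)}{2\Lambda}\le\frac18 .
\]
So~\eqref{eq:many} gives $\sum_c(u_c^++u_c^-)\ge JT/8$. Put $G_c(\theta)=\E[\mathbf b_c\mid\theta_c=\theta]$. On a constant column, a nonzero $\mathbf b_c$ equals that constant. Therefore
\[
G_c(\Lambda)-G_c(-\Lambda)\ge u_c^++u_c^--4n_0e^{-2\Lambda}\ge u_c^++u_c^--\tfrac1{16}.
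\]
Differentiating the probability of the column gives $G_c'(\theta)=\E[\mathbf b_c\sum_{a=1}^{n_0}(X^{(a)}_c-\tanh\theta)\mid\theta_c=\theta]$. Given all the $\theta_c$, the row $X^{(0)}$ is independent of $\mathbf b$. With $\gamma^{(a)}=(X^{(a)}-X^{(0)})/2$, we conclude that
\begin{equation}\label{eq:corr}
\sum_{a=1}^{n_0}\E\langle\mathbf b,\gamma^{(a)}\rangle=\sum_c\frac{G_c(\Lambda)-G_c(-\Lambda)}{4\Lambda}\ge\frac{JT}{64\Lambda}.
\end{equation}

\emph{Privacy limits correlation.} Fix $a$, and let $X'$ be $X$ with row $a$ resampled given $\theta$. Write $\mathsf Y=\langle\mathbf b(X),\gamma^{(a)}\rangle$ and $\mathsf Y'=\langle\mathbf b(X'),\gamma^{(a)}\rangle$. Given $\theta$, the vector $\gamma^{(a)}$ has independent centered coordinates and is independent of $\mathbf b(X')$. Hence $\E\mathsf Y'=0$ and $\E\mathsf Y'^2\le JT$. The positive and negative parts therefore satisfy $\E\mathsf Y'_+=\E\mathsf Y'_-\le\frac12\sqrt{JT}$.

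Condition on all rows, apply~\eqref{eq:transfer} in both directions, and integrate the tails over $[0,JT]$. This gives
\[
\E\mathsf Y\le e^\varepsilon\E\mathsf Y'_+-e^{-\varepsilon}\E\mathsf Y'_-+16\delta_0JT\le2\varepsilon\sqrt{JT}+\frac{JT}{128\,n\Lambda}.
\]
Summing over $a$ and comparing with~\eqref{eq:corr} yields
\[
n_0\varepsilon\ge\frac{\sqrt{JT}}{256\Lambda}=\frac{\sqrt{JT}}{2^{10}\ln(en)},
\]
which contradicts~\eqref{eq:few}.
\end{proof}

\end{document}
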